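\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{{\mathcal A}}\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Polynomial-time interactive function computation]{Polynomial-Time Interactive Function Computation: Near-Square-Root Redundancy, and Less with Extra Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gulcu and Barg showed that polar codes achieve the Ma--Ishwar rate regions for interactive function computation, with a redundancy of $o(N)$ bits on $N$ samples of a known memoryless source. For fixed finite alphabets and fixed auxiliary variables, we reduce the redundancy using codes with polynomial running time and inverse-polynomial error probability. With the same number of rounds, $O(\sqrt N\log N)$ bits suffice. With extra rounds and shared randomness, the expected redundancy is $o(\sqrt N)$, or $N^{1/3+\epsilon}$ in quasi-polynomial time. This second protocol needs no source statistics: it works for every pair of input sequences in which each allowed pair of symbols has frequency bounded below by a constant. On memoryless sources it attains the optimal second-order term for simulating the auxiliary variables. In collocated networks with a known source, variable-length messages give the same expected redundancy without extra rounds.
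\end{abstract}
\maketitle

\section{Introduction}
Two terminals observe correlated sequences of length $N$ and wish to evaluate functions of each pair of samples. Extending the work of Orlitsky and Roche \cite{OR}, Ma and Ishwar \cite{MI} found the rates at which this can be done in $t$ rounds. Ma, Ishwar, and Gupta \cite{MIG} solved the analogous problem for collocated networks. Braverman and Rao \cite{BR} proved a closely related theorem on amortized communication, and Braverman \cite{Br} extended it to worst-case inputs. Tyagi et al.\ \cite{TVVW} determined the term of order $\sqrt N$ in the cost of simulating $N$ copies of a protocol. The schemes in these papers are not designed to be computationally efficient.

Gulcu and Barg \cite{GB} achieved the regions of \cite{MI,MIG} with polar codes \cite{Ar,KU,HY}. Their scheme has near-linear complexity and error probability $O(2^{-N^\beta})$, $\beta<1/2$. Its \emph{redundancy}, the number of bits sent in excess of $N$ times the target rate, is shown to be $o(N)$. For channel coding, polar codes with large kernels reduce the redundancy to $N^{1/2+\alpha}$ with $\alpha>0$ arbitrarily small \cite{GRY,WD}. We know of no published polynomial-time scheme for general sources and functions that comes within a polylogarithmic factor of $\sqrt N$.

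In this paper we strengthen the result of \cite{GB} in three ways, for fixed alphabets and auxiliary variables.
\begin{itemize}
\item For a known source, every point of the $t$-round region is achieved by deterministic polynomial-time $t$-round codes with redundancy $O(\sqrt N\log N)$ (Theorem \ref{th:fixed}). Some sources and functions require redundancy of order $\sqrt N$ at any complexity.
\item With extra rounds and shared randomness, the expected redundancy relative to the same target drops to $o(\sqrt N)$. As a result, the second-order bound of \cite{TVVW} is attained in polynomial time (Theorem \ref{th:univ}, Corollary \ref{cor}). Collocated networks with a known source need no extra rounds (Theorem \ref{th:net}).
\item The protocol with extra rounds does not use the source distribution. Its guarantee holds for individual input sequences whose joint type stays away from the boundary of the allowed simplex.
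\end{itemize}
These gains have a price. The running time is a polynomial of large degree, and the error probability is $N^{-C}$ for an arbitrary fixed $C$. Both are worse than in \cite{GB}.

The construction starts from a simple observation. If random parities of a block are revealed one at a time, they first look like fair coins and later become predictable. Only a short window in between needs soft information, and Gaussian elimination handles the rest. The position of the window is unknown to the sender, so a multilevel code normally goes through all its possible positions before it starts the next level. We start the next level after a short fixed delay. This works because the windows of consecutive levels, although uncertain, lie close to each other. Applied recursively, this staggering leaves $o(\sqrt N)$ sequential decoding steps, and the receiver can afford to say how many bits it needs at each of them.

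Several ingredients come from earlier work. Successive decoding of a recursive linear transform is due to Ar{\i}kan \cite{Ar}, successive sampling is used in \cite{KU,HY,GB}, and random kernels in \cite{GRY,WD}. Hassani and Urbanke \cite{HU} arranged polar blocks in a staircase to obtain universal codes. The protocol of \cite{TVVW} sends hash bits on request and replaces some of them by shared randomness. Our chaining of blocks is a form of bits-back coding \cite{FH}; see also \cite{MHU}. The main new ingredient is the staggered recursion and its analysis.

The results are stated in Sect.~\ref{s:problem} and the component code in Sect.~\ref{s:prelim}. Sect.~\ref{s:main} treats two terminals and Sect.~\ref{s:net} treats collocated networks. The two coding lemmas are proved in the appendices.

\section{Problem statement}\label{s:problem}
Logarithms are binary, a bar denotes a block of samples, and the distance between distributions is total variation. Throughout, $N$ is sufficiently large. As is usual for polar codes, an arithmetic operation on real numbers counts as one step; precision is discussed at the end of Appendix \ref{app:B}.

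\subsection{Two-terminal network}
Terminal A observes $\bar x\in\cX^N$ and Terminal B observes $\bar y\in\cY^N$, where $\cX,\cY$ are finite. Every pair $(x_l,y_l)$ belongs to a known set $\cA\subseteq\cX\times\cY$. Terminal A must output all the values $f_A(x_l,y_l)$, and Terminal B all the values $f_B(x_l,y_l)$. An error occurs if any output is wrong. In a \emph{$t$-round code} the terminals alternately send messages from fixed sets $\cM_1,\dots,\cM_t$, starting with A.

\begin{defn}
A system of test channels $W$ consists of distributions $W_i(u^i|x,u^{1:i-1})$ for odd $i\le t$ and $W_i(u^i|y,u^{1:i-1})$ for even $i\le t$, on finite alphabets. Their product is denoted by $W(u|x,y)$, where $u=u^{1:t}$. The system is admissible if there are maps $g_A,g_B$ such that
\begin{equation}\label{adm}
g_A(x,u)=f_A(x,y),\qquad g_B(y,u)=f_B(x,y)
\end{equation}
whenever $(x,y)\in\cA$ and $W(u|x,y)>0$.
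\end{defn}

Let $P$ be a distribution with support $\cA$. We also write $P$ for the distributions derived from $P(x,y)W(u|x,y)$. Put
$$
R_i=\begin{cases}I(X;U^i|Y,U^{1:i-1}),&i\text{ odd},\\ I(Y;U^i|X,U^{1:i-1}),&i\text{ even}.\end{cases}
$$

\begin{theorem}[\cite{MI}]\label{th:MI}
For the memoryless source $P$, a rate tuple is achievable by $t$-round codes with vanishing error if and only if it dominates $(R_1,\dots,R_t)$ for some admissible $W$.
\end{theorem}

Our first result stays within this model.

\begin{theorem}\label{th:fixed}
Fix $P$, an admissible $W$, and $C>0$. There are deterministic $t$-round codes for the memoryless source $P$ with error probability at most $N^{-C}$ and
$$
\log|\cM_i|\le NR_i+O(\sqrt N\log N),\qquad i=1,\dots,t.
$$
Their description length and running time are polynomial in $N$. A randomized polynomial-time algorithm finds such a code with probability at least $1-1/N$.
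\end{theorem}

Next we allow any number of rounds and count all the bits sent in both directions. The information complexity density \cite{TVVW} is
$$
\imath_P(x,y,u)=\log\frac{W(u|x,y)}{P(u|x)}+\log\frac{W(u|x,y)}{P(u|y)}.
$$
Its mean is $R(P)=R_1+\dots+R_t$, and its variance is denoted by $v(P)$. Let $\cP_\eta$ be the set of distributions on $\cA$ that give mass at least $\eta$ to every point.

\begin{theorem}\label{th:univ}
Fix $\cA$, an admissible $W$, and $\eta,C>0$, and let
$$
\rho_N=N^{1/2-1/(3\log\log N)}=o(\sqrt N).
$$
There is a polynomial-time protocol with shared randomness, depending only on these data and $N$, with the following properties.
\begin{enumerate}
\item[(a)] Let the source be memoryless with any distribution $P\in\cP_\eta$. The terminals produce $\bar U_A,\bar U_B$ such that $(\bar X,\bar Y,\bar U_A,\bar U_B)$ is within distance $N^{-C}$ of $(\bar X,\bar Y,\bar U,\bar U)$, where $\bar U$ is drawn samplewise from $W$. With probability at least $1-N^{-C}$, both outputs are correct and the number of bits sent is at most
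$$
\sum_{l=1}^N\imath_P(X_l,Y_l,U_{A,l})+\rho_N.
$$
\item[(b)] Let $(\bar x,\bar y)$ be any fixed pair whose joint type $P$ lies in $\cP_\eta$. The error probability is at most $N^{-C}$, and the expected number of bits sent is at most $NR(P)+\rho_N$.
\end{enumerate}
For every fixed $\epsilon\in(0,1)$ the same holds with $\rho_N=N^{1/3+\epsilon}$ and running time $2^{(\log N)^{O(1/\epsilon)}}$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $P\in\cP_\eta$ with $v(P)>0$ and $\epsilon\in(0,1)$, and let $Q$ be the Gaussian tail function. The polynomial-time protocol, stopped after
\begin{equation}\label{second}
NR(P)+\sqrt{Nv(P)}\,Q^{-1}(\epsilon)+2\rho_N
\end{equation}
bits, has error probability at most $\epsilon$ on the memoryless source $P$, and the distance in part (a) is at most $\epsilon$.
\end{corollary}

By \cite{TVVW}, the least worst-case length of a protocol that achieves distance $\epsilon$ in this sense, with unlimited computation, is $NR(P)+\sqrt{Nv(P)}\,Q^{-1}(\epsilon)+o(\sqrt N)$. Thus \eqref{second} is optimal to second order for simulating $W$. For computing the functions we claim this only in the example of Sect.~\ref{s:example}.

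\subsection{Multiterminal collocated networks}
Now $m$ terminals observe independent memoryless sources $X^1,\dots,X^m$ on finite alphabets. Message $i$ is broadcast by Terminal $j=(i-1)\bmod m+1$. A sink with no observations must compute $f(X^{1:m})$ for every sample. Test channels $W_i(u^i|x^j,u^{1:i-1})$ are admissible if $H(f(X^{1:m})|U^{1:t})=0$. By \cite{MIG}, the achievable tuples are those that dominate $R_i=I(X^j;U^i|U^{1:i-1})$, $i\le t$, for some admissible system.

\begin{theorem}\label{th:net}
Fix the source distribution, admissible test channels, and $C>0$. There is a protocol with shared randomness and $t$ variable-length broadcasts that has error probability at most $N^{-C}$ and expected message lengths at most $NR_i+\rho_N$. Both choices of $\rho_N$ and running time in Theorem \ref{th:univ} are available.
\end{theorem}

\section{Preliminaries on hashing and staggered codes}\label{s:prelim}
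The codes depend on two parameters $a$ and $K$. Both are powers of two, and
\begin{equation}\label{param}
a\ge4,\qquad C'a\log N\le K<2C'a\log N,\qquad a\le(\log N)^{O(1)},
\end{equation}
where $C'$ is a large constant. Put
$$
\Lambda=2^{14}aK,\qquad \theta=\frac{\log K}{\log(aK^2)}\in\Big[\frac13,\frac12\Big),\qquad \delta_*=2^{-cK/a},
$$
where $c>0$ is a sufficiently small absolute constant. Note that $\delta_*\le N^{-cC'}$. An algorithm is called \emph{efficient} if it runs in time $2^{O(aK)}$. For $a=4$ this is polynomial in $N$.

\subsection{Hashing a product distribution}
Define the \emph{softness} of a bit with probabilities $(1\pm\beta)/2$ as $\beta^2\sqrt{1-\beta^2}$. It vanishes both for a fair bit and for a known bit. For a product distribution $q$ on $\{0,1\}^r$, $r\le N^{O(1)}$, let $\phi(q)$ be the total softness of the coordinates and $H(q)$ the entropy.

Call a coordinate \emph{weak} if $|\beta|\le1/2$ and \emph{strong} otherwise. Let $\cT$ be the set of words whose weak part and strong part each have self-information within $K/16$ of the entropy of that part. Set
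$$
\lambda^-=\max\{0,\lceil H(q)\rceil-K/4\},\qquad \lambda^+=\lceil H(q)\rceil+K/4 .
$$
Let $G_1,G_2,\dots$ be independent uniform vectors in $\mathbb F_2^r$. The following \emph{hashing procedure} produces a word $Z$ by first producing its parities $V_\lambda=\langle G_\lambda,Z\rangle$.
\begin{enumerate}
\item Draw $V_1,\dots,V_{\lambda^-}$ as fair bits.
\item List the set $\cC$ of words in $\cT$ that have these parities. Fail if $\cC$ is empty or the search exceeds the budget given in Appendix \ref{app:A}.
\item For $\lambda=\lambda^-+1,\dots,\lambda^+$, draw $V_\lambda$ from the distribution of $\langle G_\lambda,z\rangle$ under $q(z|\cC)$, and delete from $\cC$ the words that disagree with it.
\item If one word remains, call it $Z$; it determines all later parities. Otherwise fail.
\end{enumerate}
Let $h_\lambda$ and $\phi_\lambda$ be the entropy and softness of the distribution used for $V_\lambda$ in Step 3. Set $h_\lambda=1$ for all integers $\lambda\le\lambda^-$ and $h_\lambda=0$ for $\lambda>\lambda^+$, with $\phi_\lambda=0$ in both ranges. Put
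$$
\Xi=\sum_{\lambda\in\mathbb Z}\big[\phi_\lambda+(h_\lambda-h_{\lambda-1})^2\big],
$$
with $\Xi=0$ if Step 2 fails.

\begin{lemma}\label{l:hash}
If $\phi(q)\le\Lambda$, then the procedure is efficient and $E\,\Xi\le250$. The resulting triple $(G,V,Z)$ is within distance $\delta_*$ of the triple obtained by drawing $Z\sim q$ independently of $G$ and computing its parities.
\end{lemma}
The proof is given in Appendix \ref{app:A}. The bound on $E\,\Xi$ does not depend on $\Lambda$, which is what makes a recursion possible.

\subsection{Source coding and sampling}
Let $(\bar U,\bar S)$ consist of $L$ independent copies of a pair $(U,S)\sim P$, where $U$ is binary and $S$ takes values in a fixed finite set. Write $\jmath=-\log P(\bar U|\bar S)$.

\begin{lemma}\label{l:code}
Fix $C>0$ and let $C'$ be large enough. Let $L\in[N^{1/5},N]$ be a power of two. An efficient randomized algorithm constructs, except with probability $2^{-N}$, a \emph{staggered code} of the following kind. Given a uniform seed $\Omega$, it efficiently maps $\bar U$ to binary strings $F,V_1,\dots,V_n$ of fixed lengths, where $n\le4L^\theta$ and $|F|=LH(U|S)+o(L)$.
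\begin{enumerate}
\item[(i)] An efficient decoder is given $\Omega,\bar S,F$. For $k=1,\dots,n$ it names a number $m_k$ and receives the first $m_k$ bits of $V_k$. With probability at least $1-N^{-C}$ it outputs $\bar U$, and $|F|+\sum_km_k$ is within $nK$ of $\jmath$.
\item[(ii)] The requests never exceed fixed numbers $m_k^*$, computed with the code, and
$$
|F|+\sum\nolimits_km_k^*\le LH(U|S)+O(K\sqrt L).
$$
\item[(iii)] An efficient randomized sampler is given $\Omega,\bar S$, and a tape of independent fair bits. It outputs a word $\bar U$ and numbers $m'_1,\dots,m'_n$. The pair $(\bar U,\bar S)$ is within distance $N^{-C}$ of $P^L$. With probability at least $1-N^{-C}$, the prefix of the tape that was read consists of $F(\bar U)$ followed by the first $m'_k$ bits of each $V_k(\bar U)$, and its length is within $nK$ of $\jmath$.
\end{enumerate}
All the estimates are uniform in $P$.
\end{lemma}
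The proof is given in Appendix \ref{app:B}.

\section{The analysis of staggered codes for interactive function computation}\label{s:main}
As in \cite{GB}, the terminals generate the auxiliary sequences one after another and then apply \eqref{adm}. We use a basic step, called a \emph{stage}, which produces one binary auxiliary sequence.

In a stage the sender holds $\bar S$ and the receiver holds $\bar S'$. The samples are independent copies of $(S,S')$. Both terminals should obtain a sequence $\bar U$ drawn samplewise from a given binary channel $W(u|s)$. For a binary first round, $S=X$, $S'=Y$, and $U=U^1$. The target rate is
$$
I=I(U;S|S')=H(U|S')-H(U|S).
$$
If $I=0$, then $W(\cdot|S)$ is determined by $S'$. Both terminals then draw the same $\bar U$ from shared randomness and send nothing. So assume $I\ge\gamma$ for a known constant $\gamma\in(0,1]$.

We call an event \emph{likely} if it fails with probability at most $N^{-C}$, where $C$ can be made arbitrarily large by increasing $C'$ and the implied constants. All coins are shared for now.

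\subsection{First round of communication}\label{s:first}
Suppose that $M\le N$ samples are to be processed, and put $\nu=N^{1/4}$. Divide the samples into blocks of lengths $L_1,L_2,\dots$, and write $s_b=L_1+\dots+L_b$. As long as $M-s_{b-1}\ge\nu$, let $L_b$ be the largest power of two not exceeding
$$
\min\{\nu+\gamma s_{b-1}/4,\ M-s_{b-1}\}.
$$
While the first term is the smaller one, it grows by a factor of at least $1+\gamma/8$ per block. After that, the second term is at least halved per block. Hence there are $O(\log N)$ blocks, each of length at least $\nu/2$, and
\begin{equation}\label{roots}
\sum\nolimits_b\sqrt{L_b}=O(\sqrt N).
\end{equation}
Fewer than $\nu$ samples remain. For these the sender draws $U$ directly and sends it uncoded.

Each block has two staggered codes with independent seeds: a \emph{sampling code} for $(U,S)$ and a \emph{compression code} for $(U,S')$. The sender keeps a string of pending bits. Initially it is a string $T_0$ of $\lceil2\nu\rceil$ zeros. For $b=1,2,\dots$ the sender does the following.
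\begin{enumerate}
\item It extends $T_{b-1}$ by zeros, adds a fresh shared uniform pad modulo 2, and uses the result as the tape of the sampler. It obtains $\bar U_b$ and the numbers $m'_{b,k}$, after reading $d_b$ bits.
\item It deletes the first $d_b$ bits of $T_{b-1}$ and appends the string $F_b=F(\bar U_b)$ of the compression code. The result is $T_b$.
\end{enumerate}
It then transmits all the numbers $m'_{b,k}$ and the last string $T_b$.

The receiver processes the blocks in reverse order. It reads $F_b$ from the end of $T_b$ and decodes $\bar U_b$. From $\bar U_b$ and the numbers $m'_{b,k}$ it recomputes the $d_b$ tape bits. Removing the pad then restores $T_{b-1}$. The additional bits needed by the decoder are supplied in one of two ways.

\emph{One-way mode.} The sender includes the first $m^*_{b,k}$ bits of each string $V_k$ of each compression code in its message.

\emph{Request mode.} The receiver sends each number $m_{b,k}$ when its decoder names it, and the sender replies with that many bits.

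\subsection{Analysis of the first round of communication}
\begin{lemma}\label{l:stage}
The stage can be coupled with a sequence $\bar U$ drawn exactly from $W$ so that the following event is likely. Both terminals obtain $\bar U$, and the number of bits sent is at most
\begin{align}
&MI+O(K\sqrt N)&&\text{in the one-way mode,}\label{oneway}\\
&\log\frac{W(\bar U|\bar S)}{P(\bar U|\bar S')}+N^\theta(\log N)^{O(1)}&&\text{in the request mode.}\label{request}
\end{align}
\end{lemma}
\begin{proof}
Because of the pad, the tape of each block is uniform and independent of the sources, the seeds, and all earlier choices. By Lemma \ref{l:code}(iii) we can couple the blocks one by one with exact samples from $W$. Lemma \ref{l:code}(i) applies to these exact samples. It is therefore likely that the coupling succeeds and all the conclusions of Lemma \ref{l:code} hold in all blocks. By Hoeffding's inequality it is also likely that, for every $b$,
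\begin{equation}\label{db}
d_b=-\log W(\bar U_b|\bar S_b)+O(KL_b^\theta)=L_bH(U|S)+O(K\sqrt{L_b}).
\end{equation}
Since $|F_b|=L_bH(U|S')+o(L_b)$, we get $d_b\le2L_b$ and $|F_b|-d_b\ge\gamma L_b/2$. By induction,
$$
|T_{b-1}|\ge2\nu+\gamma s_{b-1}/2\ge2L_b\ge d_b.
$$
Thus the pending string never runs out, and the receiver recovers every block. The final string has length $|T_0|+\sum_b(|F_b|-d_b)$. Each number $m'_{b,k}$ or $m_{b,k}$ takes $O(\log N)$ bits. The total in the request mode is therefore
$$
\sum_b\Big(|F_b|+\sum_km_{b,k}-d_b+O(KL_b^\theta)\Big)+O(\nu).
$$
Lemma \ref{l:code}(i) and the first equality in \eqref{db} give \eqref{request}, because the uncoded samples change the logarithm there by only $O(\nu)$. In the one-way mode $m_{b,k}$ is replaced by $m^*_{b,k}$. Then Lemma \ref{l:code}(ii), the second equality in \eqref{db}, and \eqref{roots} give \eqref{oneway}.
\end{proof}

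\subsection{Unknown source distribution}
Suppose now that the distribution of $(S,S')$ is only known to lie in a fixed compact set of distributions with a common support. Whether $I=0$ depends only on that support and $W$. If $I\ne0$, compactness gives a common lower bound $\gamma$. It also bounds all positive probabilities away from zero.

\begin{lemma}\label{l:univ}
One protocol satisfies the conclusion of Lemma \ref{l:stage} for the request mode, with $M=N$, uniformly over such a set.
\end{lemma}
\begin{proof}
Send the first $\lceil\nu\rceil$ values of $U$ uncoded, and continue in $O(\log N)$ epochs. Suppose $M_0$ samples have been processed. The sender announces the empirical distribution $\tilde P_S$ of these samples, and the receiver announces the empirical distribution $\tilde P_{US'}$. This takes $O(\log N)$ bits. Using shared coins, both terminals construct the same sampling codes for $\tilde P_SW$ and compression codes for $\tilde P_{US'}$. They process the next $\min\{M_0,N-M_0\}$ samples as in Sect.~\ref{s:first}.

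We compare the true and estimated distributions on a block of length $L\le M_0$, in the exact process. Let $z$ range over the support of one of $S$, $S'$, or $(U,S')$, and let $n(z)$ be its number of occurrences in the block. It is likely that
$$
\tilde P(z)-P(z)=O\big(\sqrt{\log N/M_0}\big),\qquad n(z)-LP(z)=O\big(\sqrt{M_0\log N}\big).
$$
Taylor's formula and $\sum_z(\tilde P(z)-P(z))=0$ then give
\begin{equation}\label{lr}
\sum_zn(z)\ln\frac{\tilde P(z)}{P(z)}
=\sum_z\big(n(z)-LP(z)\big)\frac{\tilde P(z)-P(z)}{P(z)}+O(\log N)=O(\log N).
\end{equation}
So, on a likely event, the true probability of the block is at most $N^{C_1}$ times its estimated probability. Here $C_1$ depends on the desired $C$ but not on $C'$.

Apply Lemma \ref{l:code} with the exponent $C+C_1+1$. Its failure probabilities, and the distance in part (iii), are averages of $[0,1]$-valued functions of the input block. They therefore remain small under the true distribution. By \eqref{lr}, replacing $\tilde P(\bar U_b|\bar S'_b)$ by $P(\bar U_b|\bar S'_b)$ changes its logarithm by $O(\log N)$. The estimated entropies differ from the true ones by $o(1)$. The proof of Lemma \ref{l:stage} now applies to each epoch, and we sum \eqref{request} over the epochs.
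\end{proof}

\subsection{The remaining rounds of communication}\label{s:rest}
Write each $U^i$ as a fixed number of bits and use one stage for each bit. In a stage of an odd round, $S$ consists of $X$ and all earlier auxiliary bits, and $S'$ consists of $Y$ and the same bits. In an even round $X$ and $Y$ change places. The distribution of the new bit given $(S,S')$ depends only on $S$ and is determined by $W_i$, as a stage requires.

Suppose that the earlier stages have been coupled with exact samples. On the likely event that both terminals hold these samples, the next stage runs exactly as it would on memoryless inputs. Lemma \ref{l:stage} or \ref{l:univ} extends the coupling by one stage. There are finitely many stages, so it is likely that both terminals end with an exact sample of $\bar U^{1:t}$ and that all the length bounds hold.

By the chain rule, the values $I$ for the stages of round $i$ add up to $R_i$. The logarithms in \eqref{request} add up to $\log[W(\bar U|\bar X,\bar Y)/P(\bar U|\bar Y)]$ over the odd rounds and to $\log[W(\bar U|\bar X,\bar Y)/P(\bar U|\bar X)]$ over the even rounds, where now $\bar U=\bar U^{1:t}$. Their total is $\sum_l\imath_P(X_l,Y_l,U_l)$.

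\subsection{Computing the functions}
The terminals apply $g_A$ and $g_B$ to each sample. By \eqref{adm}, their outputs are correct whenever both hold an exact sample from $W$.

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Take $a=4$ and use the one-way mode. The stages of a round have the same sender, so their transmissions form one message. Pad or truncate each transmission to the length \eqref{oneway}, in which $K=O(\log N)$. The receiver can parse it because the numbers $m'_{b,k}$ determine all the lengths. Choose the constants so that the error probability, averaged over all coins including those of the construction, is at most $N^{-C-1}$. Now draw these polynomially many coins once and fix them. By Markov's inequality the resulting deterministic code has error probability above $N^{-C}$ with probability at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
The terminals permute the samples by a shared uniform permutation, use Lemma \ref{l:univ} in every stage, and undo the permutation. They abort after $N^2$ bits. Part (a) follows from Sect.~\ref{s:rest}, with the excess term $N^\theta(\log N)^{O(1)}$. For $a=4$,
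$$
\theta=\frac12-\frac1{2\log\log N+O(1)},
$$
so this term is at most $\rho_N/2$. For the quasi-polynomial version take $a=\Theta((\log N)^b)$ with $b=\lceil1/\epsilon\rceil$. Then $\theta\to(b+1)/(3b+2)<1/3+\epsilon$ and $aK=O((\log N)^{2b+1})$.

For (b), the permuted input is uniform on the type class of $P$. This is the memoryless source $P$ conditioned on an event of probability at least $(N+1)^{-|\cA|}$. Conditioning multiplies the probability that the coupling or a length bound fails by at most $(N+1)^{|\cA|}$, which we absorb by increasing $C$. Given the type, the exact samples satisfy $E\sum_l\imath_P(X_l,Y_l,U_l)=NR(P)$. Since $\imath_P$ is uniformly bounded and at most $N^2$ bits are sent, the failure event changes the expected length by $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the Berry--Esseen theorem, $\sum_l\imath_P(X_l,Y_l,U_l)+\rho_N$ exceeds \eqref{second} with probability at most $\epsilon-c'\rho_N/\sqrt N+O(1/\sqrt N)$ for some $c'>0$. This leaves room for the failure probability of the coupling, which we may assume is at most $1/N$.
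\end{proof}

\subsection{An example of function computation}\label{s:example}
Let $f_A$ be constant and $f_B(x,y)=x$, and take $U^1=X$. Then $\imath_P=-\log P(X|Y)$ and $R(P)=H(X|Y)$. Suppose that $v(P)>0$.

Consider any protocol that sends at most $\ell$ bits, with any number of rounds. Given $\bar y$ and the coins, Terminal B has fewer than $2^{\ell+1}$ possible outputs. Its success probability is therefore at most
$$
\Pr\{-\log P(\bar X|\bar Y)\le\ell+\log N\}+2/N.
$$
By the central limit theorem, a fixed error probability $\epsilon$ requires $\ell\ge NR(P)+\sqrt{Nv(P)}\,Q^{-1}(\epsilon)-o(\sqrt N)$. For these functions, Corollary \ref{cor} is thus optimal to second order, and the redundancy in Theorem \ref{th:fixed} is optimal up to the factor $\log N$.

\section{Staggered codes for collocated networks}\label{s:net}
\subsection{Communication protocol}
Split the auxiliary variables into bits as before. In a stage with sender $j$, let $S'$ consist of the earlier auxiliary bits, and let $S=(X^j,S')$. All the other terminals and the sink act as receivers and use only $\bar S'$. The sender also knows $\bar S'$. It can therefore run the decoder itself and append the requested bits to its broadcast. The request mode then needs no replies, and each round is a single broadcast. We cut it off at $N^2$ bits and prefix it with its length.

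\subsection{The analysis of the protocol}
\begin{proof}[Proof of Theorem \ref{th:net}]
All receivers perform the same computation. By Lemma \ref{l:stage} and the induction of Sect.~\ref{s:rest}, it is likely that they all obtain an exact sample of $\bar U^{1:t}$. This sample determines the values of $f$. On the same event, broadcast $i$ has length at most
$$
\log\frac{W_i(\bar U^i|\bar X^j,\bar U^{1:i-1})}{P(\bar U^i|\bar U^{1:i-1})}+N^\theta(\log N)^{O(1)}.
$$
The logarithm has mean $NR_i$. The choices of $a$ and the treatment of the failure event are the same as in the proof of Theorem \ref{th:univ}.
\end{proof}

\section{Conclusion}
For fixed test channels and a known source, polynomial-time codes come within $O(\sqrt N\log N)$ bits of the Ma--Ishwar rates. With extra rounds and shared randomness they come within $o(\sqrt N)$ bits on average, even when the source is only known to lie in $\cP_\eta$. We have not obtained these bounds in near-linear time, nor determined the optimal second-order term for general functions.

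\appendix
\section{Proof of Lemma \ref{l:hash}}\label{app:A}
The entropy $h$ of a bit with probabilities $(1\pm\beta)/2$ satisfies the standard bounds
\begin{equation}\label{hb}
1-\beta^2\le h\le\sqrt{1-\beta^2}.
\end{equation}

\emph{The typical set.} Let $\zeta$ be the self-information of one coordinate minus its entropy. For a weak coordinate, $|\zeta|=O(|\beta|)$. For a strong coordinate with smaller probability $p$,
$$
E[\zeta^22^{|\zeta|/4}]=O(p^{3/4}\log^2(1/p))=O(\sqrt p).
$$
In both cases $E[\zeta^22^{|\zeta|/4}]$ is at most an absolute constant times the softness. Hence a sum of these variables over any set of coordinates satisfies $E\,2^{s\sum\zeta}\le2^{O(s^2\Lambda)}$ for $|s|\le1/4$. Take $|s|$ to be a small constant times $1/a$. Markov's inequality gives $q(\cT)\ge1-4\cdot2^{-c_1K/a}$ with an absolute $c_1>0$.

\emph{The search.} By \eqref{hb}, the strong part has entropy at most $4\Lambda$, and there are at most $H(q)+2\Lambda$ weak coordinates. The strong part of a word in $\cT$ therefore has probability at least $2^{-4\Lambda-K/16}$. List all strong parts with this property by depth-first search, pruning prefixes of smaller probability. For each of them, solve the $\lambda^-$ linear equations for the weak part. The right-hand sides are uniform, so the expected total number of solutions is at most $2^{6\Lambda+K}$. We enumerate at most $2^{6\Lambda+2K}$ solutions and keep those in $\cT$. This is efficient, and the budget is exceeded with probability at most $2^{-K}$.

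\emph{The distribution.} Start with $Z\sim q$ and replace $q$ by $q(\cdot|\cT)$, at a cost of $1-q(\cT)$ in distance. Every word now has probability at most $2^{1-H(q)+K/8}$. The leftover hash lemma \cite{ILL} says that if all probabilities are at most $2^{-h}$, then $\lambda$ random parities are within distance $2^{(\lambda-h)/2}$ of fair bits, jointly with the vectors that define them. So the first $\lambda^-$ parities can be replaced by fair bits at a cost of $2^{1-K/16}$. Given these parities, $Z$ has distribution $q(\cdot|\cC)$, and Step 3 is exact. Finally, $|\cT|\le2^{H(q)+K/8}$, so another word of $\cT$ shares the first $\lambda^+$ parities of $Z$ with probability at most $2^{-K/8}$. Together with the search failure, these costs total at most $\delta_*$.

\emph{The bound on $\Xi$.} Condition on a successful Step 2. We may view Step 3 as drawing $Z\sim q(\cdot|\cC)$ and revealing its parities. Let $w_\lambda$ be the posterior distribution of $Z$ before $G_\lambda,V_\lambda$ are revealed, and put
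$$
p_\lambda=w_\lambda(Z),\qquad \kappa_\lambda=\sum_zw_\lambda(z)^2,\qquad \beta_\lambda=\sum_zw_\lambda(z)(-1)^{\langle G_\lambda,z\rangle}.
$$
Given the revealed past, $p_\lambda$ and $\beta_\lambda^2$ are independent $[0,1]$-valued variables with the same mean $\kappa_\lambda$. Let $\psi_\lambda=E[\kappa_\lambda\sqrt{1-\kappa_\lambda}]$. Since $x\sqrt{1-x}$ is concave,
\begin{equation}\label{psi}
E\phi_\lambda\le\psi_\lambda,\qquad E(\beta_\lambda^2-p_\lambda)^2\le2E[\kappa_\lambda(1-\kappa_\lambda)]\le2\psi_\lambda .
\end{equation}
Also $\kappa_\lambda\ge p_\lambda^2$, and so $\psi_\lambda=E[p_\lambda\sqrt{1-\kappa_\lambda}]\le\sqrt2\,E[p_\lambda\sqrt{1-p_\lambda}]$.

Given $Z$ and the past, every other word survives the next parity with probability $1/2$. Thus the odds $o=(1-p_\lambda)/p_\lambda$ are halved in expectation. The function $\sqrt{o/(1+o)}=\sqrt{1-p_\lambda}$ is concave in $o$, which gives
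$$
E\sqrt{1-p_{\lambda+1}}\le E\sqrt{\frac{1-p_\lambda}{1+p_\lambda}}\le E\Big[\sqrt{1-p_\lambda}\,\Big(1-\frac{p_\lambda}4\Big)\Big].
$$
Telescoping over Step 3 yields $\sum E[p_\lambda\sqrt{1-p_\lambda}]\le4$, and hence $\sum\psi_\lambda\le6$.

By \eqref{hb}, $0\le h_\lambda-1+\beta_\lambda^2\le\phi_\lambda\le1$. With \eqref{psi} this gives $\sum E(h_\lambda-1+p_\lambda)^2\le6\sum\psi_\lambda\le36$. The sequence $p_\lambda$ is nondecreasing in $[0,1]$, so its squared increments sum to at most 1. The squared increments of $h_\lambda$ within Step 3 therefore have expected sum at most $3(36+36+1)=219$. The two ends of the window add at most 2, and the softness adds at most 6. \qed

\section{Proof of Lemma \ref{l:code}}\label{app:B}
We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $M$ in absolute value and with total variance $\sigma^2$, exceeds $\sigma\sqrt{2y}+2My/3$ in absolute value with probability at most $2e^{-y}$.

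\subsection{Streams}
A \emph{stream} of length $n$ consists of a uniform seed $\Omega$, strings $F,Z_1,\dots,Z_n$ of fixed lengths that are linear in $\bar U$ for each $\Omega$, and a \emph{generator}. The strings $Z_k$ are called \emph{slots}; slots outside $1,\dots,n$ are empty.

The generator is given $(\bar S,\Omega)$ and draws $F$ uniformly. For $k=1,\dots,n$ it computes a product distribution $q_k$ from $(\bar S,\Omega,F,Z_1,\dots,Z_{k-1})$ and draws $Z_k\sim q_k$. At the end it computes a word $\bar U$ from these data. It may declare failure at any time. The \emph{error} of the stream is the distance between the generated and the true distributions of $(\bar S,\Omega,F,Z,\bar U)$. Failure counts as an outcome of true probability zero. We write $E^\circ$ and $\Var^\circ$ for moments under the generator conditioned on success. Every stream below has error at most $N^{-10}$, as verified in Sect.~\ref{s:iter}.

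Given integers $\mu_k$, put $e_k=\lceil H(q_k)\rceil-\mu_k$ and $e_0=e_{n+1}=0$. A stream is \emph{regular}, with offsets $\mu_k$ and bounds $B_k$, if its generator fails as soon as it violates one of
\begin{equation}\label{reg}
\phi(q_k)\le\Lambda,\quad |e_k|\le B_k\quad(k\le n),\qquad |e_k-e_{k-1}|\le K/2\quad(k\le n+1).
\end{equation}
For a regular stream put $\cE=(E^\circ\sum_ke_k^2)^{1/2}$ and $B=\sum_kB_k$.

Replace each draw $Z_k\sim q_k$ by the hashing procedure, with new vectors $G_{k,\lambda}$ added to the seed and parities $V_{k,\lambda}$. We call the result the \emph{serial generator}. By Lemma \ref{l:hash} it is within distance $n\delta_*$ of the original generator supplemented with the parities of its slots.

\subsection{Staggering}
Take a regular stream with error $\delta$, and let $n'=K(n+1)$. Assign to $V_{k,\lambda}$, $\lambda\ge1$, the \emph{time}
$$
\tau=\lambda+Kk-\mu_k .
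$$
Append the bits with $\tau\le0$ to $F$. For $1\le\tau\le n'$, let the bits with time $\tau$ form a new slot $Z'_\tau$. Discard the rest.

Put $c_k=Kk+e_k$. The bits drawn in Step 3 for slot $k$ have times in the \emph{window} $(c_k-K/4,c_k+K/4]$. On success, \eqref{reg} gives
\begin{equation}\label{spacing}
c_0=0,\qquad c_k-c_{k-1}\ge K/2,\qquad c_{n+1}=n'.
\end{equation}
Hence the windows are disjoint, appear in increasing order, and lie in $(0,n']$.

The new generator makes the choices of the serial generator in order of time. It draws the enlarged $F$ uniformly and computes $q_1,c_1$. When window $k-1$ ends it knows $Z_{k-1}$, and it computes $q_k,c_k$ and checks \eqref{reg}. At time $\tau$ it computes the parities of the finished slots. It uses Step 3 for the slot whose window contains $\tau$, if there is one, and draws fair bits for the others. This is a product distribution $q'_\tau$ that depends only on earlier times. The new generator fails if a check or a procedure fails, or if it is unfinished at time $n'$.

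By \eqref{spacing}, the two generators have the same successful executions. The probability of each is a product of the same factors, taken in a different order. So the new stream has error at most $\delta+n\delta_*$.

Let $h_{k,\lambda}$ and $\Xi_k$ be the quantities of Lemma \ref{l:hash} for slot $k$, and define
$$
D_\tau=\sum_{k=1}^nh_{k,\tau-Kk+\mu_k},\qquad\tau\in\mathbb Z.
$$
On success, $H(q'_\tau)-D_\tau$ is deterministic for each $\tau$. Indeed, for $1\le\tau\le n'$ the two differ by the number of $k$ with $\tau-Kk+\mu_k\le0$, while $D_\tau=n$ for $\tau\le0$ and $D_\tau=0$ for $\tau>n'$. We need three estimates.

\emph{Increments.} On success $\phi(q'_\tau)\le1$. Slot $k$ contributes to $D_\tau-D_{\tau-1}$ only if $\tau\in(c_k-K/4,c_k+K/4+1]$. At most two slots do so, and thus $|D_\tau-D_{\tau-1}|\le2$.

Fix an interval $\cI$ of $K$ consecutive integers. Call slot $k$ relevant if the serial generator starts its hashing procedure and $(c_k-K/4,c_k+K/4+1]$ meets $\cI$. At most four slots are relevant. Relevance is decided before the procedure starts, so Lemma \ref{l:hash} gives $E\sum_{k\text{ relevant}}\Xi_k\le1000$. On success, twice this sum bounds the sum inside the expectation below. Success has probability at least $1/2$, and therefore
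\begin{equation}\label{local}
E^\circ\sum_{\tau\in\cI}\big[\phi(q'_\tau)+(D_\tau-D_{\tau-1})^2\big]\le4000 .
\end{equation}

\emph{Range.} On success $D_\tau$ is within 1 of the number of $k\in[1,n]$ with $c_k\ge\tau$. Since $|c_k-Kk|\le B_k$,
\begin{equation}\label{range}
\big|D_\tau-\#\{k\in[1,n]:Kk\ge\tau\}\big|\le1+\#\{k\in[1,n]:|\tau-Kk|\le B_k\}.
\end{equation}

\emph{Variance.} Interpolate $e_k$ linearly to a function $e(x)$ on $[0,n+1]$. Let $x(s)$, $0\le s\le n'$, be the inverse of the increasing function $Kx+e(x)$. As $|e'|\le K/2$, the function $e(x(s))$ is 1-Lipschitz. For $1\le\tau\le n'$, exactly $n+1-\lceil x(\tau)\rceil$ of $c_1,\dots,c_n$ are at least $\tau$. Also $x(\tau)=(\tau-e(x(\tau)))/K$. Hence
$$
\big|D_\tau-(n+1-\tau/K)-e(x(s))/K\big|\le3\qquad\text{for }\tau-1<s\le\tau .
$$
Since $e$ vanishes at both ends, $\int e^2e'\,dx=0$, and so
$$
\int_0^{n'}e(x(s))^2\,ds=\int_0^{n+1}e^2(K+e')\,dx=K\int_0^{n+1}e^2\,dx\le K\sum_ke_k^2 .
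$$
Minkowski's inequality now gives
\begin{equation}\label{var}
\Big(\sum_\tau\Var^\circ D_\tau\Big)^{1/2}\le K^{-1/2}(\cE+1)+3\sqrt{n'} .
\end{equation}
The added 1 covers the passage from the original to the serial generator. Conditioned on success they are $O(N^{-10})$ apart, while $\sum e_k^2\le n^3K^2\le N^3$.

\subsection{Merging}
Take $g\in\{aK^2,2aK^2\}$ copies of the staggered stream, on disjoint samples and with independent seeds. Delay copy $i$ by $i\bmod K$ time steps. Concatenate the strings $F$, and concatenate the slots that now have equal times. This gives a stream of length $n''=K(n+2)$, whose generator runs the $g$ generators side by side. Let $q''_\tau$ be its product distributions.

Condition on the success of every copy; the copies remain independent. Let $\xi_\tau$ be $H(q''_\tau)$ minus its mean, and let $\sigma_\tau^2$ be its variance. Then $\xi_\tau$ is a sum of independent centered and delayed copies of $D$, and $\xi_0=\xi_{n''+1}=0$. Choose an integer $\mu''_\tau$ within 1 of the mean of $H(q''_\tau)$, so that $|e''_\tau-\xi_\tau|\le2$. Choose $\hat\sigma_\tau\in[\sigma_\tau,\sigma_\tau+2]$, and put
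$$
A_\tau=1+\#\{k\in[1,n]:|\tau-Kk|\le B_k+K\},\qquad B''_\tau=\sqrt K\,\hat\sigma_\tau+KA_\tau/2+2 .
$$

Each of the $K$ delays is used at most $2aK$ times. By \eqref{local}, both the mean of $\phi(q''_\tau)$ and the variance of $\xi_\tau-\xi_{\tau-1}$ are at most $8000aK$. Their summands are bounded by 4. By \eqref{range}, the summands of $\xi_\tau$ are bounded by $2A_\tau$. Bernstein's inequality shows that each of
$$
\phi(q''_\tau)\le\Lambda,\qquad |\xi_\tau-\xi_{\tau-1}|\le K/4,\qquad |\xi_\tau|\le B''_\tau-2
$$
fails with probability at most $\delta_*$. For the first two take $y$ to be a small constant times $K/a$, and for the third take $y=K/4$. These inequalities imply \eqref{reg}. Adding the checks \eqref{reg} to the generator therefore gives a regular stream with error
\begin{equation}\label{err}
\delta''\le g(\delta+n\delta_*)+4n''\delta_* .
\end{equation}
We have $\sum\sigma_\tau^2=g\sum\Var^\circ D_\tau$, and conditioning on the new checks increases $\cE''$ by at most 1. So \eqref{var} gives
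\begin{equation}\label{energy}
\max\Big\{\cE'',\big(\textstyle\sum_\tau\sigma_\tau^2\big)^{1/2}\Big\}\le\sqrt{g/K}\,\cE+O(\sqrt{gn''}).
\end{equation}
Finally, $\sum_\tau A_\tau\le2B+4n''$, and hence
\begin{equation}\label{env}
B''\le KB+\sqrt K\sum\nolimits_\tau\sigma_\tau+O(Kn'').
\end{equation}

\subsection{Iteration}\label{s:iter}
Start with $L_0=K/4$ samples, an empty $F$, and one slot $Z_1=\bar U$ with $q_1=P(\cdot|\bar S)$. This stream has error zero. It is regular with $\mu_1=0$ and $B_1=K/4$.

Write $L/L_0=(aK^2)^J2^r$ with $0\le r<\log(aK^2)$. By \eqref{param} and $L\ge N^{1/5}$, we have $J\to\infty$ and $r\le J$. Stagger and merge $J$ times, using $g=2aK^2$ on $r$ occasions and $g=aK^2$ otherwise. Use the index $j$ for the regular stream after $j$ steps. Then $L_J=L$. Since $n_{j+1}+3\le K(n_j+3)$,
$$
n_j\le4K^j,\qquad \sqrt{L_j}\ge\tfrac12\sqrt K\,(2K)^j,\qquad n_J\le4L^\theta .
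$$
Dividing \eqref{err} by $L_{j+1}$ gives $\delta_{j+1}/L_{j+1}\le\delta_j/L_j+5\delta_*$. By induction, all the streams and serial generators have error at most $N^2\delta_*$. This is below $N^{-C-10}$ when $C'$ is large.

Put $y_j=K^{j/2}\cE_j/\sqrt{L_j}$. Then $y_0\le\sqrt K$, and \eqref{energy} gives
$$
y_{j+1}\le y_j+O(K^{j+1}/\sqrt{L_j})\le y_j+O(2^{-j}\sqrt K).
$$
Thus $y_j=O(\sqrt K)$ uniformly in $j$. By \eqref{energy} and the Cauchy--Schwarz inequality, $\sum_\tau\sigma_\tau=O(\sqrt{KL_{j+1}})$ at step $j+1$. Let $B^{(j)}$ be the value of $B$ after $j$ steps. Since $K\le\sqrt g/2$, inequality \eqref{env} gives
$$
B^{(j+1)}/\sqrt{L_{j+1}}\le\tfrac12B^{(j)}/\sqrt{L_j}+O(K).
$$
Therefore $B^{(J)}=O(K\sqrt L)$.

Each generator runs each of its component generators once. An execution makes at most $\sum_j(L/L_j)n_j\le(J+1)L$ calls to the hashing procedure, so it is efficient. The numbers $\mu''_\tau$ and $\hat\sigma_\tau$ approximate means and standard deviations of polynomially bounded variables. These variables can be sampled with the generators already built. By Hoeffding's inequality, polynomially many trials give all the numbers to the required accuracy, except with probability $2^{-N}$.

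\subsection{The code}
Let $F$ be the string of the last regular stream, and let $n=n_J$. Put $m_k^*=\lceil\mu_k+B_k\rceil+K/4$, and let $V_k$ consist of the first $m_k^*$ parities of slot $k$. Let $m_k$ and $m'_k$ be the values of $\lambda^+$ and $\lambda^-$ for that slot. Once the checks \eqref{reg} for slot $k$ have passed,
\begin{equation}\label{caps}
m_k\le m_k^*\le m_k+2B_k+1 .
\end{equation}

The sampler is the serial generator, with $F$ and the fair bits of each Step 1 read from the tape. The decoder is the serial generator with all its random choices replaced by the bits it is given. Both output an arbitrary word on failure. The generated and true distributions of $(\bar S,\Omega,F,Z,V,\bar U)$ are within distance $\delta=N^{-C-10}$. Hence, except with probability $\delta$, each tuple lies in the support of the other distribution. For the decoder this means that it outputs the true $\bar U$. For the sampler it means that the bits read from the tape are the true parities of its output.

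Given $(\bar S,\Omega)$, the tuple $(F,Z,\bar U)$ has true probability $2^{-\jmath}$. Under the generator of the last regular stream its probability is $2^{-|F|}\prod_kq_k(Z_k)$. Two distributions at distance $\delta$ agree within a factor of 2 outside a set of probability at most $3\delta$ under either of them. Thus, except with probability $O(\delta)$,
$$
\Big|\,|F|-\sum\nolimits_k\log q_k(Z_k)-\jmath\,\Big|\le1 .
$$
On success each $Z_k$ is typical, so $m_k$ and $m_k'$ are within $3K/8+1$ of $-\log q_k(Z_k)$. This proves (i) and (iii).

Since $U$ is binary, $\jmath$ has variance $O(L)$ uniformly in $P$. Some execution therefore satisfies both (i) and $\jmath=LH(U|S)+O(\sqrt L)$. Applying \eqref{caps} and $B^{(J)}=O(K\sqrt L)$ to that execution proves (ii). The slots of the last stream contain at most $2aK^2n_{J-1}n_J\le128a^{1-J}L=o(L)$ bits in total. Hence $\sum_km_k=o(L)$, and the same execution shows that $|F|=LH(U|S)+o(L)$. \qed

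\emph{Remark on precision.} The arithmetic model hides no long numbers. Rounding $P$ to $O(\log N)$ bits changes $P^L$ by an arbitrarily small inverse polynomial. Every bit probability at level $j$ is then a ratio of integers with $O(aKL_j)$ bits, since each integer is a sum of $2^{O(aK)}$ products with at most one nontrivial factor from each merged copy. Entropies, softness, and self-informations enter only through comparisons and rounding. Computing them to within an additive constant changes only the constants above.

\end{document}
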